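# Open Loop Execution with an Unknown Horizon: Sharp Re-planning Bounds for Random-Walk Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that executes the sub-trees of an open loop planner needs a criterion for deciding when to re-plan. Lecarpentier et al. (2018) proposed several and asked for criteria that do not depend on the problem. We determine how much can be saved by a criterion that is not tuned to the mean episode length $H$. The setting is quadratic tracking in $\mathbb R^m$, with exact plans and i.i.d. noise having identity covariance and a finite third moment. The loss must be asymptotically at most a fraction $\varepsilon\in(0,1)$ of the loss of never re-planning.

Firstly, every such criterion that keeps no memory from one tree to the next must build at least $H^{\beta-o(1)}$ trees on average. The exponent is explicit, and $\beta=1-\Theta(\varepsilon)$ for small $\varepsilon$. Secondly, the Mahalanobis criterion of Lecarpentier et al., computed with exact moments, attains this exponent for every $\varepsilon$. It has a phase transition at the threshold $\sqrt m$. Finally, with memory, the optimal number of trees is asymptotic to a constant times $\ln H$, and we find the constant.

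## 1 Introduction

Open loop planners search for a sequence of actions using a generative model (Bubeck and Munos, 2010; Weinstein and Littman, 2012). They usually apply one action and start again. The OLTA algorithm of Lecarpentier et al. (2018) instead descends the tree it already has, until a *decision criterion* rejects the current sub-tree. Its authors bound the probability of recommending a node-wise suboptimal action, and they observe experimentally a compromise between loss and computation. Their thresholds are tuned by hand, and they leave the design of problem-independent criteria open.

We ask how far this compromise can be improved. We grant the planner a failure probability of zero, so that only the criterion matters. We then impose one consequence of problem independence: the same criterion must serve episodes of every length. The environment is a low-level control task, the kind of application for which OLTA was proposed.

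The task is a discrete-time form of the model of Åström and Bernhardsson (2002). Rabi et al. (2012) find optimal triggering rules for it in continuous time when the horizon is given. Recent work gives performance guarantees for skipping re-planning (Kong and Indelman, 2026; Cheng et al., 2026; Musavi et al., 2026). Lower bounds are known for refreshing along deterministic paths (Usami, 2026) and for the number of revisions of a Bayesian decision (Nguyen, 2026). To our knowledge, neither the best compromise available to OLTA without knowledge of the horizon nor the one achieved by its Mahalanobis criterion has been determined.

Our tools come from the study of square-root boundaries. In dimension one, the transition in the mean crossing time is due to Blackwell and Freedman (1964); see also Gundy and Siegmund (1967). The tail and the conditioned limit law are due to Breiman (1967) and Greenwood and Perkins (1983). Denisov et al. (2025) treat one-sided boundaries with corrected harmonic functions. Lemma 3 adapts these ideas to $\mathbb R^m$. Certifying the optimality of such a boundary with a confluent hypergeometric function goes back to the moment inequalities of Davis (1976).

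We prove three results for the tracking problem of Section 2, with exact plans.

1. We lower bound the number of trees built by any memoryless, horizon-free criterion in terms of its loss (Theorem 1).
2. We compute the asymptotic loss and cost of the Mahalanobis criterion with exact moments, at every threshold. Its exponent matches the lower bound at every loss level in $(0,1)$ (Theorem 2).
3. We find the asymptotically optimal cost among horizon-free criteria with unlimited memory, and a simple criterion attaining it (Theorem 3).

The Appendix treats inexact plans under Gaussian noise, and a variant with two actions and bounded rewards.

## 2 Background

### 2.1 Markov Decision Process

States and actions belong to $\mathbb R^m$. The transitions and rewards are

$$s_{t+1}=s_t+a_t+\xi_{t+1},\qquad r(s_t,a_t)=-|s_t+a_t|^2 .$$

The $\xi_t$ are i.i.d., with mean zero, identity covariance and $\mathbb E|\xi|^3<\infty$. They may be discrete or asymmetric. We call $e_t=s_t+a_t$ the **error** and write $X_d=\xi_1+\dots+\xi_d$. The optimal policy plays $a=-s$ and has return zero, so $Q^*(s,a)=-|s+a|^2$.

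After each step, the episode continues with probability $\gamma=1-1/H$, independently of everything else. The **horizon** $H>1$ is its mean length.

### 2.2 Tree Representation

A node of an open loop tree stands for a sequence of actions and carries the resulting state distribution. The sub-tree reached after $d$ recommended actions is $\mathcal T_d$. An action is **node-wise optimal** if it maximizes the mean of $Q^*$ under the distribution of the node.

From a root $s_0$, the expected reward of a plan at depth $d$ is $-md-|s_0+a_0+\dots+a_d|^2$. Whatever discount factor the planner uses, the optimal plan is therefore $(-s_0,0,0,\dots)$. Each of its actions is also node-wise optimal. We assume **exact plans**, meaning that every tree recommends this sequence. The error $d$ steps after a re-planning is then the sum of the last $d$ noise terms.

### 2.3 Performance Measures

The agent builds a tree at time $0$. We set $I_t=1$ if it builds another at time $t\ge1$, and $I_t=0$ otherwise. Thus

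$$e_0=0,\qquad s_t=e_{t-1}+\xi_t,\qquad e_t=(1-I_t)s_t .$$

It follows that $\mathbb E|e_t|^2\le mt$, with equality if the agent never re-plans. The **cost** and the **relative loss** are

$$N(H)=1+\sum_{t\ge1}\gamma^t\,\mathbb E I_t,\qquad L(H)=\frac{\sum_{t\ge0}\gamma^t\,\mathbb E|e_t|^2}{mH(H-1)}\in[0,1].$$

The cost is the expected number of trees per episode. Systematic re-planning gives $(N,L)=(H,0)$. Never re-planning gives $(N,L)=(1,1)$.

## 3 Horizon-Free Criteria

### 3.1 Description

A criterion chooses $I_t$ from the history up to time $t$, possibly at random. It is **horizon-free** if this rule does not depend on $H$.

A criterion is **memoryless** if the lifetime $T\in\{1,2,\dots,\infty\}$ of each tree is given by the same stopping rule. This rule may use the noise observed since the tree was built. It may also use a random element $R$, independent of the noise and drawn afresh for each tree. The element $R$ represents simulated states, simulated returns and coin flips.

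OLTA passes only the current state and the kept sub-tree to its criterion. The first action of a plan cancels the root state, so neither argument carries any trace of earlier trees. Hence every function of these two arguments is memoryless here. It is also horizon-free provided that $H$ is not used to set its thresholds or to produce the statistics it reads. This covers criteria based on states, and criteria based on returns computed with a fixed planning discount.

For a memoryless criterion, let

$$p_d=P(T>d),\qquad w_d=\mathbb E\big[|X_d|^2;\,T>d\big],$$

$$G=\sum_{d\ge0}\gamma^dp_d,\qquad W=\sum_{d\ge0}\gamma^dw_d .$$

Successive lifetimes are i.i.d., so $N=1/(1-\mathbb E\gamma^T)$ and the total loss is $NW$. Since $1-\mathbb E\gamma^T=G/H$, we obtain

$$N=\frac HG,\qquad L=\frac{W}{m(H-1)G}. \tag{1}$$

### 3.2 Three Decision Criteria

**State Distribution Variance (SDV).** This criterion of Lecarpentier et al. discards a sub-tree whose state variance exceeds a threshold. The exact covariance at depth $d$ is $d$ times the identity, so SDV re-plans with some period $k$. Then $W\le m(k-1)G/2$ and $N=1/(1-\gamma^k)\le1+H/k$. For $H\ge2$, the choice $k=\lceil\varepsilon H\rceil$ gives

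$$L\le\varepsilon,\qquad N\le1+1/\varepsilon. \tag{2}$$

This choice uses $H$. It shows what tuning can achieve.

**State Distance to State Distribution (SDSD).** This criterion, also theirs, discards a sub-tree when the Mahalanobis distance from the current state to the node's distribution exceeds $\tau$. With the exact mean and covariance, its lifetime is

$$T_\tau=\inf\{d\ge1:\ |X_d|^2>\tau^2d\}.$$

It is memoryless and horizon-free.

**Clocked criterion.** We introduce the rule that re-plans at time $t$ when $|s_t|^2>\eta t$. It differs from SDSD by using the age of the episode in place of the age of the tree. It is horizon-free but not memoryless.

## 4 Theoretical Analysis

Lemma 1 defines the curve that relates threshold, exponent and loss. Lemma 2 bounds the drift of the potential functions that we use. Lemma 3 describes the trees that SDSD keeps for a long time. The three theorems follow.

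Constants $c,C>0$ may change from line to line. They may depend on the noise law and on fixed parameters, but not on time or on $H$. We write $Y_d=|X_d|^2/d$ and $M_k=m(m+2)\cdots(m+2k-2)$. For $y>0$, let

$$\mathcal Af(y)=2yf''(y)+(m-y)f'(y),\qquad \rho(y)=y^{m/2-1}e^{-y/2}.$$

Since $\rho\,\mathcal Af=(2y\rho f')'$, smooth functions $f,g$ on $[0,\theta]$ satisfy

$$\int_0^\theta(g\,\mathcal Af-f\,\mathcal Ag)\rho=2\theta\rho(\theta)\,(gf'-fg')(\theta). \tag{3}$$

For $\beta\in(0,1]$, define the confluent hypergeometric function

$$\psi_\beta(y)=1-\beta\sum_{k\ge1}\frac{\prod_{j=1}^{k-1}(j-\beta)}{k!\,M_k}\,y^k .$$

Comparing coefficients gives $\mathcal A\psi_\beta=-\beta\psi_\beta$. On $[0,\infty)$ this function is concave and strictly decreasing, and it has a unique zero $\theta(\beta)$. We set

$$\varepsilon(\beta)=1-\beta\,\theta(\beta)/m .$$

**Lemma 1. Threshold, exponent and loss.** *The maps $\theta:(0,1]\to[m,\infty)$ and $\varepsilon:(0,1]\to[0,1)$ are continuous decreasing bijections. As $\beta\to1$,*

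$$\varepsilon(\beta)\sim(1-\beta)\sum_{k\ge2}\frac{m^k}{k(k-1)M_k}.$$

*Proof.* The zero is simple, hence continuous in $\beta$. We have $\psi_1(y)=1-y/m$, so $\theta(1)=m$. As $\beta\to0$, $\psi_\beta\to1$ locally uniformly, so $\theta(\beta)\to\infty$.

Suppose that $\beta<\beta'$ and $\theta(\beta')\ge\theta(\beta)$. Apply (3) with $f=\psi_\beta$, $g=\psi_{\beta'}$ and $\theta=\theta(\beta)$. The left side is $(\beta'-\beta)\int_0^\theta fg\rho>0$ and the right side is nonpositive. This contradiction shows that $\theta$ is strictly decreasing.

The number $v=\beta\theta(\beta)$ solves

$$\sum_{k\ge1}\frac{v^k}{k!\,M_k}\prod_{j=1}^{k-1}\Big(\frac j\beta-1\Big)=1 .$$

For $k\ge2$, the coefficients decrease strictly with $\beta$ and tend to infinity as $\beta\to0$. Hence $v$ increases from $0$ to $m$. Finally, $\varepsilon=1-v/m$ is the sum of the terms with $k\ge2$. Dividing this sum by $1-\beta$ and letting $\beta\to1$ gives the asymptotic formula. ∎

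**Lemma 2. One-step drift.** *Let $p\in\mathbb R$ and let $f$ be smooth on $[0,\infty)$. The following bounds hold for all integers $d\ge1$ and all $x\in\mathbb R^m$, with $y=|x|^2/d$.*

*(a) If $f$ has compact support and $F(t,x)=t^pf(|x|^2/t)$, then*

$$\big|\mathbb EF(d+1,x+\xi)-F(d,x)-d^{p-1}(pf+\mathcal Af)(y)\big|\le Cd^{p-3/2}.$$

*(b) Suppose that $f$ is convex and $f(\theta)=f'(\theta)=0$ for some $\theta>0$. Let $u=f\mathbf 1_{[0,\theta]}$ and $U(t,x)=t^pu(|x|^2/t)$. Then $u$ is nonnegative and nonincreasing, and*

$$\mathbb EU(d+1,x+\xi)-U(d,x)\le d^{p-1}(pf+\mathcal Af)(y\wedge\theta)+Cd^{p-3/2}.$$

*Proof.* (a) We have $F(t,x)=t^p\phi(x/\sqrt t)$, with $\phi$ smooth and compactly supported. A derivative of order $i$ in $t$ and $j$ in $x$ is therefore $O(t^{p-i-j/2})$, uniformly in $x$. Taylor's formula and the moment assumptions give

$$\mathbb EF(d+1,x+\xi)=F(d+1,x)+\tfrac12\Delta F(d+1,x)+O(d^{p-3/2}).$$

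Expand in time around $d$, with error $O(d^{p-2})$. The claim follows from the identity $(\partial_t+\frac12\Delta)F=t^{p-1}(pf+\mathcal Af)$.

(b) Convexity shows that $f\ge0$ and that $u$ is nonincreasing. Multiply $f$ by a smooth nonnegative cutoff equal to $1$ on $[0,\theta+1]$. The product dominates $u$ and equals it on $[0,\theta]$. Applying (a) to the product proves the case $y\le\theta$.

For $y>\theta$, let $x_0=x\sqrt{\theta/y}$. If $|\xi|\le|x_0|=\sqrt{\theta d}$, then

$$|x+\xi|^2-|x_0+\xi|^2\ge|x-x_0|\,\big(|x|+|x_0|-2|\xi|\big)\ge0 .$$

The opposite event has probability $O(d^{-3/2})$, and $U(d+1,\cdot)\le Cd^p$. Therefore

$$\mathbb EU(d+1,x+\xi)\le\mathbb EU(d+1,x_0+\xi)+Cd^{p-3/2}.$$

Since $U(d,x)=U(d,x_0)=0$, the case $y=\theta$ completes the proof. ∎

**Lemma 3. Long-lived trees under SDSD.** *Let $\beta\in(0,1]$, $\theta=\theta(\beta)$, $\psi=\psi_\beta$ and $T=T_{\sqrt\theta}$. There is $\kappa\in(0,\infty)$ such that, for every continuous $g$ on $[0,\theta]$,*

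$$d^\beta\,\mathbb E[g(Y_d);\,T>d]\longrightarrow\kappa\langle g\rangle,\qquad\text{where }\ \langle g\rangle=\frac{\int_0^\theta g\psi\rho}{\int_0^\theta\psi^2\rho}.$$

*Proof.* Put $b_d=d^\beta p_d$ and $k_d=d^\beta\mathbb E[\psi(Y_d);T>d]$.

*Step 1: comparison with Brownian motion.* For a Brownian motion $B$, the process $e^{-r/2}B_{e^r}$ is an Ornstein–Uhlenbeck process. Its generator acts as $\mathcal A$ on functions of the squared norm. Kill it when it leaves the ball $|z|^2\le\theta$.

We use standard facts about this killed semigroup. It is self-adjoint for the Gaussian measure and has a bounded kernel at positive times. Its top eigenvalue is simple and isolated, and is the only one with a positive eigenfunction. That eigenfunction must be $\psi(|z|^2)$. Hence, as $J\to\infty$, uniformly in $z$ in the ball,

$$J^\beta\,\mathbb E\Big[g\big(|B_J|^2/J\big);\ |B_t|^2\le\theta t\text{ on }[1,J]\ \Big|\ B_1=z\Big]\longrightarrow\langle g\rangle\,\psi(|z|^2).$$

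Fix $J$, set $d=\lfloor n/J\rfloor$ and let $n\to\infty$. By Donsker's theorem, the expectation above approximates the corresponding expectation for the walk between times $d$ and $n$, uniformly in $z=X_d/\sqrt d$. To check uniformity, take any convergent sequence of starting points in the closed ball. Almost surely, the limiting path either stays strictly inside the boundary on $[1,J]$ or goes strictly outside before $J$. The functional is thus almost surely continuous at the limit.

Consequently, for each $g$ and $\delta>0$, there is $J\ge2$ such that, for all large $n$ and $d=\lfloor n/J\rfloor$,

$$\big|n^\beta\,\mathbb E[g(Y_n);T>n]-\langle g\rangle k_d\big|\le\delta\,b_d. \tag{4}$$

*Step 2: convergence.* Let $\zeta$ be a smooth, compactly supported cutoff with values in $[0,1]$, equal to $1$ near $[0,\theta]$. Put $F(t,x)=t^\beta(\zeta\psi)(|x|^2/t)$. For $d\le n\le2d$, summing Lemma 2(a) up to time $T\wedge n$ gives

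$$k_n+\mathbb E[F(T,X_T);\,d<T\le n]=k_d+O(d^{\beta-1/2}p_d).$$

On $\{d<T\le n\}$, the function $F(T,\cdot)$ is $Cd^{\beta-1/2}$-Lipschitz and vanishes on the sphere of radius $\sqrt{\theta T}$. The point $X_T$ lies within $\max_{d<j\le2d}|\xi_j|$ of this sphere. That maximum is independent of $\{T>d\}$ and has mean at most $(d\,\mathbb E|\xi|^3)^{1/3}$. Thus

$$|k_n-k_d|\le Cd^{-1/6}b_d\qquad(d\le n\le2d). \tag{5}$$

Let $K_n=1+\max_{j\le n}k_j$. Inequality (4) with $g=1$ and $\delta=1/2$ gives $\max_{j\le n}b_j\le CK_n$. Then (5) gives $K_{2d}\le(1+Cd^{-1/6})K_d$. Iterating over powers of two shows that $K_n$, and hence $b_n$, is bounded. By (5), $k_n$ converges to some $\kappa\ge0$. Since $\delta$ is arbitrary, (4) yields the stated limit.

*Step 3: positivity.* Let $\beta'=3\beta/4$. By Lemma 1, $\theta(\beta')>\theta$, so we may choose $\zeta$ to vanish beyond $\theta(\beta')$. With $y=|x|^2/t$, define

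$$\tilde F(t,x)=\zeta(y)\big[t^\beta\psi(y)-\Lambda t^{\beta-1/2}\psi_{\beta'}(y)\big],\qquad\Lambda>0 .$$

Then $\tilde F\le t^\beta$ everywhere and $\tilde F\le0$ for $y>\theta$. For $y\le\theta$, Lemma 2(a) bounds its drift from below by

$$d^{\beta-3/2}\big[\Lambda\psi_{\beta'}(\theta)/4-C-C\Lambda d^{-1/2}\big].$$

Fix $\Lambda$ so that this is nonnegative for all large $d$. Suppose that, for some such large $D$, the event $\mathcal E=\{T>D,\ \tilde F(D,X_D)>0\}$ has positive probability. Then, for $n\ge D$,

$$b_n\ge\mathbb E[\tilde F(T\wedge n,X_{T\wedge n});\mathcal E]\ge\mathbb E[\tilde F(D,X_D);\mathcal E]>0,$$

and so $\kappa>0$.

It remains to find $D$. The increment $|x+\xi|^2-|x|^2$ has mean $m$, so it is at most $m$ with positive probability. Moreover, every unit vector has a negative scalar product with some point of the support of $\xi$. By compactness of the sphere, there is $r_0$ such that the increment is negative with positive probability whenever $|x|\ge r_0$.

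Hence, for any $D$, with positive probability $|X_d|^2\le\min(md,\,r_0^2+m)$ for all $d\le D$. Since $\theta\ge m$, this event is contained in $\mathcal E$ when $D$ is large. ∎

**Theorem 1. Lower bound for memoryless criteria.** *Let $\beta\in(0,1)$ and $\varepsilon=\varepsilon(\beta)$. There is $c>0$, depending only on $\beta$ and the noise law, such that every memoryless horizon-free criterion satisfies, for all $H\ge2$,*

$$N(H)\ \ge\ c\,H^\beta\exp\left(-\frac{1-\beta}{\varepsilon}\int_2^H\big(L(h)-\varepsilon\big)_+\frac{dh}{h}\right). \tag{6}$$

*In particular, if $L(H)\le\varepsilon$ for all large $H$, then $N(H)=\Omega(H^\beta)$. If $\limsup_{H\to\infty}L(H)\le\varepsilon$, then $N(H)\ge H^{\beta-o(1)}$.*

*Proof.* Write $\alpha=1-\beta$, $\theta=\theta(\beta)$ and

$$f(y)=\theta-y-\frac{\psi_\beta(y)}{|\psi_\beta'(\theta)|}.$$

This function is convex, and $f(\theta)=f'(\theta)=0$. We have $\mathcal Af=y-m+\beta(\theta-y-f)$, so

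$$f+\mathcal Af=\alpha(f+y)-\varepsilon m .$$

Take $u$ and $U$ as in Lemma 2(b), with $p=1$. Set $v_0=0$ and $v_d=\mathbb E[U(d,X_d);T>d]$ for $d\ge1$. Since $U\ge0$ and $\{T>d\}$ is independent of $\xi_{d+1}$, the lemma gives, for $d\ge1$,

$$v_{d+1}-v_d\le\mathbb E\big[(f+\mathcal Af)(Y_d\wedge\theta);\,T>d\big]+Cd^{-1/2}p_d .$$

The integrand is bounded, and it is also at most $\alpha(u(Y_d)+Y_d)-\varepsilon m$. Multiplying by $d+1$ gives

$$(d+1)(v_{d+1}-v_d)\le\alpha(v_d+w_d)-\varepsilon m\,d\,p_d+C\sqrt{d+1}\,p_d. \tag{7}$$

This also holds for $d=0$, because $v_1\le u(0)$ and $p_0=1$. The constant does not depend on the criterion.

We now sum (7) with weights $\gamma^d$, where $\gamma=1-1/h$. Let $V=\sum_d\gamma^dv_d$, and let primes denote derivatives in $h$. The criterion is horizon-free, so $p_d$ and $v_d$ do not depend on $h$. Therefore

$$\sum_d\gamma^d(d+1)(v_{d+1}-v_d)=hV'-V,\qquad\sum_d\gamma^dd\,p_d=h(h-1)G' .$$

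Since $p_d$ is nonincreasing,

$$\sum_d\gamma^d(d+1)p_d\le\sum_d\gamma^d\sum_{j\le d}p_j=hG .$$

The Cauchy–Schwarz inequality then gives $\sum_d\gamma^d\sqrt{d+1}\,p_d\le\sqrt h\,G$. Using (1) to express $W$, we obtain

$$hV'-(1+\alpha)V+\varepsilon m\,h(h-1)G'\le\alpha m(h-1)LG+C\sqrt h\,G. \tag{8}$$

Define

$$\Phi(h)=h^{-1-\alpha}\big[V+\varepsilon m(h-1)G\big].$$

The quantity $h^{2+\alpha}\Phi'$ equals the left side of (8) plus $\varepsilon mG\,[1-\alpha(h-1)]$. Hence

$$h^{2+\alpha}\Phi'\le\alpha m(h-1)(L-\varepsilon)_+G+C\sqrt h\,G .$$

Since $V\ge0$, we have $h^{1+\alpha}\Phi\ge\varepsilon m(h-1)G$. For $h\ge2$, it follows that

$$(\ln\Phi)'\le\frac\alpha\varepsilon\,\frac{(L-\varepsilon)_+}{h}+Ch^{-3/2}. \tag{9}$$

At one end, $\Phi(2)\le C$, because $p_d\le1$ and $v_d\le u(0)d$. At the other end,

$$\Phi(H)\ge\frac{\varepsilon m}2H^{-\alpha}G=\frac{\varepsilon m}{2}\,\frac{H^\beta}{N(H)} .$$

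Integrating (9) from $2$ to $H$ proves (6). In the two particular cases, the integral in (6) is respectively bounded and $o(\ln H)$. ∎

Together with Lemma 1, this shows that a memoryless horizon-free criterion whose relative loss tends to zero builds $H^{1-o(1)}$ trees. The next result shows that the exponent $\beta$ cannot be raised.

**Theorem 2. Exact compromise of SDSD.** *Fix $\tau>0$. As $H\to\infty$, the criterion $T_\tau$ behaves as follows, for some constants $c,c'>0$.*

*(a) If $\tau^2<m$, then $\mathbb ET_\tau<\infty$, $N(H)\sim H/\mathbb ET_\tau$ and $L(H)\to0$.*

*(b) If $\tau^2=m$, then $N(H)\sim cH/\ln H$ and $L(H)\sim c'/\ln H$.*

*(c) If $\tau^2>m$, let $\beta\in(0,1)$ solve $\theta(\beta)=\tau^2$. Then*

$$N(H)\sim cH^\beta,\qquad L(H)\to\varepsilon(\beta)=1-\beta\tau^2/m .$$

*Proof.* Write $T=T_\tau$.

(a) Let $z=\mathbb E(T\wedge n)$. Wald's identities give $\mathbb E|X_{T\wedge n}|^2=mz$ and $\mathbb E|\xi_{T\wedge n}|^3\le z\,\mathbb E|\xi|^3$. Also, $|X_{T\wedge n}|\le\tau\sqrt{T\wedge n}+|\xi_{T\wedge n}|$. By Minkowski's inequality,

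$$(\sqrt m-\tau)\sqrt z\le(z\,\mathbb E|\xi|^3)^{1/3}.$$

So $z$ is bounded in $n$, and $G\to\mathbb ET<\infty$. Since $w_d\le\tau^2d\,p_d$ and $d\gamma^d\le H$, dominated convergence gives $W/H\to0$. We conclude by (1).

(b) Lemma 3 with $\beta=1$ gives $p_d\sim\kappa\langle1\rangle/d$ and $w_d\to\kappa\langle y\rangle$. Hence $G\sim\kappa\langle1\rangle\ln H$ and $W\sim\kappa\langle y\rangle H$, and (1) applies.

(c) Lemma 3 gives $p_d\sim\kappa\langle1\rangle d^{-\beta}$ and $w_d\sim\kappa\langle y\rangle d^{1-\beta}$. For $q>-1$ we have $\sum_{d\ge1}\gamma^dd^q\sim\Gamma(q+1)H^{q+1}$. By (1),

$$N\sim\frac{H^\beta}{\kappa\langle1\rangle\Gamma(1-\beta)},\qquad L\to\frac{(1-\beta)\langle y\rangle}{m\langle1\rangle}.$$

Apply (3) with $\theta=\tau^2$, $f=\theta-y$ and $g=\psi_\beta$. Both functions vanish at $\theta$, so

$$\int_0^\theta\big(y-m+\beta(\theta-y)\big)\psi_\beta\,\rho=0 .$$

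This reads $(1-\beta)\langle y\rangle=(m-\beta\theta)\langle1\rangle$, which identifies the limit of $L$. ∎

By Lemma 1, each $\varepsilon\in(0,1)$ is the limiting loss for exactly one threshold $\tau>\sqrt m$. Theorems 1 and 2 therefore give

$$\min\ \liminf_{H\to\infty}\frac{\ln N(H)}{\ln H}=\beta,$$

where the minimum is over memoryless horizon-free criteria with $\limsup L\le\varepsilon(\beta)$. It is attained by SDSD. We now remove the restriction on memory. Let

$$\chi(y)=\sum_{k\ge1}\frac{y^k}{kM_k}.$$

This function is strictly convex on $[0,\infty)$ and satisfies $\mathcal A\chi=1$. The ratio $m\chi(y)/y$ increases from $1$ to infinity.

**Theorem 3. Optimal cost with memory.** *Let $\varepsilon\in(0,1)$, let $\eta>0$ solve $\eta=(1-\varepsilon)\,m\chi(\eta)$, and set $\nu=1/\chi(\eta)$. Every horizon-free criterion with $\limsup_{H\to\infty}L(H)\le\varepsilon$ satisfies*

$$N(H)\ge(\nu-o(1))\ln H .$$

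*The clocked criterion with parameter $\eta$ satisfies $L(H)\to\varepsilon$ and $N(H)\sim\nu\ln H$.*

*Proof.* Write $Z_t=|e_t|^2/t$.

*Lower bound.* Let $f(y)=\chi(y)-\chi(\eta)-\chi'(\eta)(y-\eta)$ and $u=f\mathbf 1_{[0,\eta]}$. The function $\mathcal Af(y)=1-\chi'(\eta)(m-y)$ is increasing. A re-planning resets the error to zero, which raises $u$ by at most $f(0)$. Lemma 2(b) with $p=0$ therefore gives

$$\mathbb Eu(Z_{t+1})-\mathbb Eu(Z_t)\le\frac{1-\chi'(\eta)(m-\mathbb EZ_t)}{t}+Ct^{-3/2}+f(0)\,\mathbb EI_{t+1}.$$

Multiply by $\gamma^{t+1}$ and sum over $t\ge1$. Summation by parts bounds the left side from below by $-f(0)$. Since $\sum_{t\ge1}\gamma^t/t=\ln H$,

$$f(0)N\ge\big(m\chi'(\eta)-1\big)\ln H-\chi'(\eta)\sum_{t\ge1}\gamma^t\frac{\mathbb E|e_t|^2}{t^2}-C. \tag{10}$$

The identity $\gamma^t/t^2=\int_0^\gamma z^{t-1}\ln(\gamma/z)\,dz$ and the definition of $L$ give

$$\sum_{t\ge1}\gamma^t\frac{\mathbb E|e_t|^2}{t^2}=m\int_0^\gamma L\Big(\frac1{1-z}\Big)\frac{\ln(\gamma/z)}{(1-z)^2}\,dz .$$

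The weight multiplying $L$ has total mass $\ln H$. Its mass on any fixed interval $(0,z_0]$ with $z_0<1$ stays bounded. The sum is thus at most $(\varepsilon m+o(1))\ln H$.

Substitute this in (10). The claim follows from $f(0)=\eta\chi'(\eta)-\chi(\eta)>0$ and

$$m(1-\varepsilon)\chi'(\eta)-1=\frac{\eta\chi'(\eta)}{\chi(\eta)}-1=\nu f(0).$$

*Upper bound.* Under the clocked criterion, $Z_t\le\eta$. Consider the Ornstein–Uhlenbeck process of Lemma 3, reset to the origin whenever its squared norm reaches $\eta$. Dynkin's formula applied to $\chi$ shows that a cycle has mean length $\chi(\eta)$. Applied to $y$, it shows that the integral of the squared norm over a cycle has mean $m\chi(\eta)-\eta$.

The cycle length has no atoms, since a nondegenerate Gaussian law gives no mass to a sphere. By the key renewal theorem, the mean squared norm converges to $m-\eta/\chi(\eta)=\varepsilon m$. The convergence is uniform in the starting point, because the first reset takes mean time at most $\chi(\eta)$.

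Apply Donsker's theorem between times $\lfloor t/J\rfloor$ and $t$, as in Step 1 of Lemma 3. Almost surely, the limiting path has finitely many resets on $[1,J]$ and none at $J$. Without the reset, it would cross the boundary immediately after each hit. The final error is thus an almost surely continuous functional. Letting $t\to\infty$ and then $J\to\infty$ gives $\mathbb EZ_t\to\varepsilon m$, and hence $L\to\varepsilon$.

Finally, $Z_{t+1}\le|s_{t+1}|^2/(t+1)-\eta I_{t+1}$ and $\mathbb E|s_{t+1}|^2=t\,\mathbb EZ_t+m$. Therefore

$$\eta\,\mathbb EI_{t+1}\le\mathbb EZ_t-\mathbb EZ_{t+1}+\frac{m-\mathbb EZ_t}{t+1}.$$

Summing with weights $\gamma^{t+1}$ gives $\eta N\le(m(1-\varepsilon)+o(1))\ln H$. This matches the lower bound, since $m(1-\varepsilon)/\eta=\nu$. ∎

The first two terms of $\chi$ give $\nu\sim m/(2(m+2)\varepsilon)$ as $\varepsilon\to0$.

## 5 Numerical Illustration

The table gives rounded values for $m=1$, obtained from the series above.

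| Limiting relative loss $\varepsilon$ | SDSD threshold $\tau$ | Order of $N$ for SDSD | Optimal $N$ with memory |
|---|---|---|---|
| 0.019 | 1.04 | $H^{0.9}$ | $8.4\ln H$ |
| 0.055 | 1.12 | $H^{0.75}$ | $2.8\ln H$ |
| 0.146 | 1.31 | $H^{0.5}$ | $0.94\ln H$ |
| 0.324 | 1.64 | $H^{0.25}$ | $0.32\ln H$ |

For small $\varepsilon$, Lemma 1 gives $1-\beta\approx5.6\,\varepsilon$. A memoryless horizon-free criterion therefore gains a factor of at most about $H^{5.6\varepsilon}$ over systematic re-planning.

Lecarpentier et al. selected $\tau=1$ empirically for their continuous one-dimensional track. This is exactly the critical value of Theorem 2. Their experiments use finite budgets and other rewards, so the theorem does not predict their measurements.

## 6 Conclusion

For random-walk tracking with exact plans, the number of trees needed for a relative loss $\varepsilon$ depends on what the criterion knows. If it is tuned to the horizon, $1+1/\varepsilon$ trees suffice by (2). If it is horizon-free and has memory, the optimum is asymptotic to $\nu\ln H$. If it is horizon-free and reads only the current state and sub-tree, as in OLTA, the optimum is $H^{\beta+o(1)}$.

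In the last case the Mahalanobis criterion already has the best exponent. No other statistic of the sub-tree improves it, whereas a step counter reduces the cost to a logarithm. The effect of estimating the moments from finitely many samples, and the extension to nonlinear dynamics, remain open.

## Appendix

### Inexact Plans

Suppose that the noise is Gaussian, with density $\varphi$. Suppose also that the error at depth $d$ is $X_d+\mu_d$, where the offsets $\mu_d$ are functions of $R$. This models a planner whose mistakes have a law that depends neither on the root state nor on $H$. We show that Theorem 1 still holds, using the rearrangement argument of Hajek et al. (2008).

Condition on $R$, and let $\pi_d$ be the sub-density of $X_d$ on $\{T>d\}$ for $d\ge1$. Define $\tilde T$ as the first exit time from a sequence of centred balls. Choose their radii successively so that the corresponding sub-densities $\tilde\pi_d$ have the same masses as $\pi_d$.

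For a set $B$ of finite volume, let $B^*$ be the centred ball of the same volume. We claim that

$$\int_B\pi_d\le\int_{B^*}\tilde\pi_d. \tag{11}$$

Assume (11) at depth $d$, and let $\pi_d^*$ be the symmetric decreasing rearrangement of $\pi_d$. Then

$$\int_B\pi_d*\varphi\le\int\pi_d^*\,(\mathbf 1_{B^*}*\varphi)\le\int\tilde\pi_d\,(\mathbf 1_{B^*}*\varphi)=\int_{B^*}\tilde\pi_d*\varphi .$$

The first step is Riesz's rearrangement inequality. The second follows from (11), because the superlevel sets of $\mathbf 1_{B^*}*\varphi$ are centred balls. Hence

$$\int_B\pi_{d+1}\le\min\Big(\int\pi_{d+1},\ \int_{B^*}\tilde\pi_d*\varphi\Big)=\int_{B^*}\tilde\pi_{d+1}.$$

The case $d=1$ follows in the same way from $\int_B\varphi\le\int_{B^*}\varphi$.

Apply (11) to the balls centred at $-\mu_d$, pass to complements, and integrate over the squared radius. This gives $\int|x+\mu_d|^2\pi_d\ge\int|x|^2\tilde\pi_d$. So $\tilde T$ with exact plans has the same cost as $T$ and no greater loss, at every horizon. Theorem 1 for $\tilde T$ therefore implies the same bounds for $T$.

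### Two Actions and Bounded Rewards

Let $m=1$ and let the noise be symmetric. Take actions $a\in\{-1,1\}$, transitions $s'=s+\xi$ and reward $a\cos(\omega s)$. Let $s_0$ be uniform on $[0,2\pi/\omega)$. For small $\omega$ we have $\mathbb E\cos(\omega\xi)>0$. The optimal plan from a root $s$ then repeats the sign of $\cos(\omega s)$, and its actions are node-wise optimal.

Let $e_t$ now denote the displacement since the last re-planning. Consider a criterion that depends only on the noise and on independent randomness, and not on $s_0$ or $\omega$. Examples are SDV, SDSD, and the clocked criterion applied to the displacement.

The phase of the current root is uniform and independent of $e_t$. The expected loss at time $t$, compared with the optimal policy, is therefore $\frac2\pi\,\mathbb E[1-\cos(\omega e_t)]$. Divide by $\omega^2$ and use $1-\cos x\le x^2/2$. By dominated convergence, for each fixed $H$, the relative loss tends to $L(H)$ as $\omega\to0$, while the cost remains $N(H)$. For these criteria, Theorems 1 to 3 thus also describe the small-$\omega$ limit of a two-action problem with bounded rewards.
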